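# Generalization in Model Heterogeneous Federated Learning by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the generalization bound behind Fed-CMA, an algorithm for Federated Learning (FL) in which clients keep private feature extractors and share a classifier. Existing proofs of such bounds rest on the Vapnik–Chervonenkis (VC) argument: a second sample, random swaps, a union bound over label patterns, and Sauer's lemma. We replace these four steps by one induction on the training points, and obtain smaller constants. The original proof also uses an unstated condition on the labeling functions, without which we show that the printed bound is false. Our theorem needs no such condition, and it implies the printed bound whenever the condition holds.

## 1 Introduction

Clients with different architectures cannot average their models. They can, however, map their data into a common latent space and train one classifier there. The main theorem of Anonymous (2022), which we call the *source*, bounds the excess risk of this classifier on a target task (its Theorem 2, restated with constants as Theorem 6). The bound has a sampling term that decays with the total number of points, and two terms that measure how far each client is from the target.

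The source follows Theorem 4 of Ben-David et al. (2010) and uses the label term of Zhao et al. (2019). Most of the difficulty lies in a step that it does not write out. Its Lemma 4 concerns one fixed classifier, whereas the trained classifier depends on the data. Passing from one to the other takes the argument of Vapnik and Chervonenkis (1971), redone for weighted points from different distributions.

In this paper, we prove the theorem without that argument. Our contributions are as follows. (i) We bound the expected supremum of a product of mean-one factors directly by the expected number of shattered subsets of the sample. (ii) We derive the generalization bound from this lemma, one algebraic identity and Markov's inequality, quoting no result from learning theory. (iii) We identify the condition on the labels that the source uses, and show that it cannot be dropped. Table 1 compares the available proofs.

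| Route to the sampling term | SS | RS | UB | SL | CI |
|---|---|---|---|---|---|
| VC argument, as needed by Ben-David et al. (2010) and the source | ✓ | ✓ | ✓ | ✓ | ✓ |
| Rademacher complexity, as in Konstantinov and Lampert (2019) | ✓ | ✓ | ✓ | ✓ | ✓ |
| Symmetrization by Jensen's inequality, as in Portier (2026) | ✓ | ✓ | ✓ | ✓ | × |
| **This paper** | × | × | × | × | × |

Table 1: Steps used when each route is carried through to a bound in the VC dimension. SS: Second Sample, RS: Random Swaps or signs, UB: Union Bound over patterns, SL: Sauer's Lemma as a separate result, CI: Concentration Inequality as a separate result.

## 2 Model Heterogeneous FL Formulation

We use the binary setting of the source's generalization analysis (its Appendices A and D). There are $M$ clients and a target $T$, which may be one of them. Each $i\in[M]\cup\{T\}$ has a frozen representation $\mathbf u_i$. It induces a distribution $\tilde{\mathcal D}_i$ on the latent space $\mathcal Z$, with expectation $\mathbb E_i$, and a labeling function $\tilde c_i:\mathcal Z\to[0,1]$. As in the source's proof, the representations are fixed before the sample is drawn.

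We identify classifier weights $\mathbf v$ with the *head* $h=h(\mathbf v,\cdot)$. The heads form a class $\mathcal H\subseteq\{0,1\}^{\mathcal Z}$ of VC dimension $d_{VC}<\infty$, and the risk of a head is $\epsilon_i(h)=\mathbb E_i|h-\tilde c_i|$. We make the usual assumption that the suprema and minimizers below are measurable.

Client $i$ holds a set $D_i$ of $N_i=p_iN\ge1$ points $(z,y)$, where $z\sim\tilde{\mathcal D}_i$, $y\in[0,1]$ and $\mathbb E[y\mid z]=\tilde c_i(z)$. All $N$ points are independent. This covers both the source's choice $y=\tilde c_i(z)$ and the use of the original labels. For fixed weights $\alpha_i\ge0$ with sum one, let

$$
\widehat\epsilon_{\boldsymbol\alpha}(h)=\sum_{i=1}^M\frac{\alpha_i}{N_i}\sum_{(z,y)\in D_i}|h(z)-y|,\qquad 
\widehat h\in\arg\min_{\mathcal H}\widehat\epsilon_{\boldsymbol\alpha},\qquad 
h^*\in\arg\min_{\mathcal H}\epsilon_T .
$$

The bounds involve the quantities

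$$
\sigma^2=\frac1N\sum_{i=1}^M\frac{\alpha_i^2}{p_i},\qquad 
\lambda_{\boldsymbol\alpha}=\sum_{i=1}^M\alpha_i\min\big\{\mathbb E_i|\tilde c_i-\tilde c_T|,\ \mathbb E_T|\tilde c_i-\tilde c_T|\big\},
$$

$$
d_i=d_{\mathcal H\Delta\mathcal H}(\tilde{\mathcal D}_i,\tilde{\mathcal D}_T)=2\sup_{h,h'\in\mathcal H}\Big|\mathbb E_T|h-h'|-\mathbb E_i|h-h'|\Big| .
$$

## 3 Generalization Result

The source asserts that, with probability greater than $1-\delta$,

$$
\epsilon_T(\widehat h)-\epsilon_T(h^*)\le 4\sigma\sqrt{2d_{VC}\log(2(N+1))+\log(8/\delta)}+2\lambda_{\boldsymbol\alpha}+\sum_{i=1}^M\alpha_id_i. \tag{1}
$$

Its Lemma 3 concerns a pair of heads, but its equations (19) and (20) apply that lemma to the pairs $(h,\tilde c_T)$ and $(h,\tilde c_i)$. Its proof therefore assumes that $\Delta_i\le d_i$, where

$$
\Delta_i=2\sup_{h\in\mathcal H,\ r\in\{\tilde c_i,\tilde c_T\}}\Big|\mathbb E_T|h-r|-\mathbb E_i|h-r|\Big| .
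$$

Section 5 shows that (1) can fail otherwise, so we state our bounds with $\Delta_i$. Fix $\delta\in(0,1)$ and put

$$\ell=d_{VC}\log(N+1)+\log(1/\delta).$$

We begin with the homogeneous case.

**Theorem 1** (Model Homogeneity). *Suppose that the clients and the target share a representation and an induced labeling function. Then, with probability greater than $1-\delta$,*

$$
\epsilon_T(\widehat h)-\epsilon_T(h^*)\le\sigma\sqrt{8\ell}+\sum_{i=1}^M\alpha_i\Delta_i .
$$

Private representations add the label term. We call $r$ a *mixture of heads* if $r=\int h(\mathbf v,\cdot)\,\pi(d\mathbf v)$ for a probability measure $\pi$.

**Theorem 2** (Model Heterogeneity). *For arbitrary representations and labeling functions, with probability greater than $1-\delta$,*

$$
\epsilon_T(\widehat h)-\epsilon_T(h^*)\le\sigma\sqrt{8\ell}+2\lambda_{\boldsymbol\alpha}+\sum_{i=1}^M\alpha_i\Delta_i. \tag{2}
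$$

*In particular, (1) holds whenever $\Delta_i\le d_i$ for all $i$. This condition is satisfied if the labeling functions are heads or mixtures of heads.*

The sampling term in (2) is smaller than that in (1) by a factor of at least $\sqrt2$. The complete proof is in Appendix A.

**Role of the labeling functions:** Induced labels are conditional expectations, so they are often not binary and cannot be heads. Mixtures cover a natural case of this kind. A logistic labeling function equals $\mathbb P_\theta(\langle a,z\rangle+b>\theta)$ for a logistic random variable $\theta$, so it is a mixture of linear heads. For such labels and heads, (1) holds as printed.

**Comparison with existing proofs:** The simplest earlier route to a VC bound that we know symmetrizes an exponential moment by Jensen's inequality; Portier (2026) gives a recent version. It introduces a second sample and random signs, sums over the patterns on $2N$ points, and then needs a separate argument to count those patterns. Catoni (2004) avoids the symmetrization lemma and allows non-identical distributions, but keeps a shadow sample. In our proof, the induction that counts patterns also does the probabilistic work, and the training sample is the only source of randomness.

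Several ingredients are borrowed. The splitting step for shattered sets is from Pajor's (1985) proof of Sauer's lemma. Goel et al. (2023) use a probabilistic form of it for prediction with abstention, and Hanneke and Shaeiri (2026) use a weighted form for cardinality and packing bounds. The expected supremum that we study is a Shtarkov integral. Grünwald and Mehta (2019) connect such integrals to excess risk, and bound them for VC-type classes through Rademacher complexity and chaining. The scalar inequality (8) is the convexity bound of Hoeffding (1963) and Azuma (1967).

On the domain adaptation side, Zhang et al. (2021) compare excess risks across domains, and Kuroki et al. (2019) use a divergence with one fixed argument. Our use of mixtures is related to the thresholding argument of Zhao et al. (2019). To our knowledge, the new part is Lemma 1 below, and specifically its step (5).

## 4 Shattering in Expectation

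List the sample as $(z_1,y_1),\dots,(z_N,y_N)$. A class $G\subseteq\mathcal H$ *shatters* $I\subseteq[N]$ if the vectors $(h(z_k))_{k\in I}$, $h\in G$, exhaust $\{0,1\}^I$. Let $s_n(G)$ be the number of subsets of $[n]$ that $G$ shatters. The empty set is shattered exactly when $G\neq\emptyset$, and we take $\sup\emptyset=0$.

**Lemma 1.** *For $k\in[N]$ and $h\in\mathcal H$, let $L_k(h)\in[0,2]$ be a function of $(z_k,y_k)$ with mean one. Suppose that, for all $h,f\in\mathcal H$,*

$$
L_k(h)\le L_k(f)+\tfrac12|h(z_k)-f(z_k)|+\tfrac12\,\mathbb E|h(z_k)-f(z_k)|. \tag{3}
$$

*Then, for every $G\subseteq\mathcal H$ and $0\le n\le N$,*

$$
\mathbb E\sup_{h\in G}\prod_{k=1}^nL_k(h)\le\mathbb E\,s_n(G). \tag{4}
$$

One can read the product as the wealth of $h$ in a fair game. The current leader gains nothing on average from the next point. By (3), a rival can gain on the leader only to the extent that the two disagree. The expected increase of the maximum is therefore at most the expected wealth of the richest head that disagrees with the leader at the new point. These two heads lie in opposite halves of the class, and we apply induction to each half.

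## 5 A Synthetic Counterexample

We show that (1) needs a condition on the labels, even with linear heads and a shared representation. Interleaved distributions of the kind used here appear in Ben-David, Lu, Luu and Pál (2010).

Take $\mathcal Z=\mathbb R$, identity representations and heads $\mathbb 1\{az+b>0\}$. Two clients have distributions on $\{1,\dots,2m\}$, where $m\ge3$. Both label odd points 1 and even points 0, so $\lambda_{\boldsymbol\alpha}=0$. Client 1 puts mass $3/(4m)$ on each odd point and $1/(4m)$ on each even point. Client 2 does the reverse and is the target. Let $\boldsymbol\alpha=(p_1,p_2)=(3/4,1/4)$.

**The right side of (1).** Two heads disagree on an interval or on its complement. In an interval, the numbers of odd and even points differ by at most one. Hence $d_1\le1/m$ and $d_2=0$, and the right side is at most $3/(4m)+o(1)$ as $N\to\infty$.

**The left side of (1).** Suppose a head predicts 1 on $j$ odd and $k$ even points. Then $j\le\min\{k+1,m\}$, and its weighted risk is $5/8-(5j-3k)/(8m)$. The unique optimal pattern has $(j,k)=(m,m-1)$ and predicts 1 on $\{1,\dots,2m-1\}$. There are finitely many patterns, so by the law of large numbers $\widehat h$ has this one with probability tending to one.

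The target risk of this pattern is $3(m-1)/(4m)$. The head that predicts 1 only at the first point has target risk $(m-1)/(4m)$. The excess risk is thus at least $(m-1)/(2m)>3/(4m)$, which contradicts (1). Since $m$ is arbitrary, larger constants would not repair the bound.

## 6 Conclusion

We proved the model heterogeneous generalization bound by a single induction on the sample, with smaller constants and with the condition on the labels made explicit. Two questions remain: (i) Can a similar induction remove the factor $\log(N+1)$ without chaining? (ii) What can be proved when the representations are trained on the same points as the head, a case that neither the source's proof nor ours covers?

## A Proof of the Generalization Result

### A.1 Preliminaries

*Proof of Lemma 1.* We use induction on $n$, for all $G$ at once. If $n=0$ or $G=\emptyset$, both sides of (4) equal $\mathbb 1\{G\ne\emptyset\}$. Otherwise, put

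$$
W(h)=\prod_{k<n}L_k(h),\qquad W^*=\sup_GW,\qquad G_b=\{h\in G:h(z_n)=b\}\quad(b=0,1).
$$

Hold the first $n-1$ points fixed, and write $\mathbb E^{(n)}$ for expectation over the $n$th. Take $f\in G$ and let

$$Q=\sup_{h\in G}W(h)\,|h(z_n)-f(z_n)|.$$

Multiplying (3) by the constant $W(h)\ge0$ gives, for every $h\in G$,

$$
W(h)L_n(h)\le W^*L_n(f)+\tfrac12Q+\tfrac12\mathbb E^{(n)}Q .
$$

Hence $\mathbb E^{(n)}\sup_G(WL_n)\le W^*+\mathbb E^{(n)}Q$. Now $f$ lies in one of $G_0,G_1$, and $Q$ is the supremum of $W$ over the other, so $W(f)+Q\le\sup_{G_0}W+\sup_{G_1}W$. Letting $W(f)$ approach $W^*$, we obtain

$$
\mathbb E^{(n)}\sup_G(WL_n)\le\mathbb E^{(n)}\Big[\sup_{G_0}W+\sup_{G_1}W\Big]. \tag{5}
$$

The classes $G_0,G_1$ depend only on $z_n$, which is independent of the earlier points. We take expectations in (5) and apply the induction hypothesis conditionally on $z_n$:

$$
\mathbb E\sup_G(WL_n)\le\mathbb E\big[s_{n-1}(G_0)+s_{n-1}(G_1)\big]\le\mathbb E\,s_n(G).
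$$

For the last inequality, let $I\subseteq[n-1]$. If either half shatters $I$, then so does $G$. If both halves do, then $G$ also shatters $I\cup\{n\}$. □

### A.2 Proof of main result

We prove Theorem 2, which gives Theorem 1 when $\lambda_{\boldsymbol\alpha}=0$. Write $R_i(h)=\epsilon_i(h)-\epsilon_i(h^*)$ and $R_{\boldsymbol\alpha}=\sum_i\alpha_iR_i$. Since heads are binary, every $y\in[0,1]$ satisfies

$$
|h-y|-|h^*-y|=(h-h^*)(1-2y). \tag{6}
$$

**From the clients to the target.** For either $r\in\{\tilde c_i,\tilde c_T\}$, identity (6) gives

$$
R_T(h)-R_i(h)=(\mathbb E_T-\mathbb E_i)\big[|h-r|-|h^*-r|\big]+2\mathbb E_T\big[(h-h^*)(r-\tilde c_T)\big]+2\mathbb E_i\big[(h-h^*)(\tilde c_i-r)\big].
$$

The right side is at most $\Delta_i+2\mathbb E_T|r-\tilde c_T|+2\mathbb E_i|\tilde c_i-r|$, and one of the last two terms is zero. Choosing the better $r$ for each $i$ and averaging, we get, for all $h\in\mathcal H$,

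$$
R_T(h)\le R_{\boldsymbol\alpha}(h)+2\lambda_{\boldsymbol\alpha}+\sum_i\alpha_i\Delta_i. \tag{7}
$$

**From the sample to the clients.** Give point $k$ the weight $w_k=\alpha_i/N_i$, where $i$ is its client, so that $\sum_kw_k^2=\sigma^2$. Put $t=\sqrt{2\ell}/\sigma$ and

$$
\xi_k(h)=(h-h^*)(z_k)\,(1-2y_k),\qquad X_k(h)=\tfrac12\big(\mathbb E\xi_k(h)-\xi_k(h)\big),\qquad L_k(h)=1+X_k(h)\tanh(tw_k).
$$

Each $X_k(h)$ has mean zero and lies in $[-1,1]$. Also $|\xi_k(h)-\xi_k(f)|\le|h(z_k)-f(z_k)|$. Since $0\le\tanh(tw_k)\le1$, the factors $L_k$ satisfy the hypotheses of Lemma 1. For $|x|\le1$, convexity and $\cosh a\le e^{a^2/2}$ give

$$
e^{ax}\le\cosh a+x\sinh a\le e^{a^2/2}(1+x\tanh a). \tag{8}
$$

By (6), $\sum_kw_k\xi_k(\widehat h)=\widehat\epsilon_{\boldsymbol\alpha}(\widehat h)-\widehat\epsilon_{\boldsymbol\alpha}(h^*)\le0$, so $\tfrac12R_{\boldsymbol\alpha}(\widehat h)\le\sum_kw_kX_k(\widehat h)$. Applying (8) with $a=tw_k$, and then Lemma 1, yields

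$$
\mathbb E\,e^{tR_{\boldsymbol\alpha}(\widehat h)/2}\le e^{t^2\sigma^2/2}\,\mathbb E\sup_{h\in\mathcal H}\prod_{k=1}^NL_k(h)\le e^{\ell}\,\mathbb E\,s_N(\mathcal H)\le e^{\ell}(N+1)^{d_{VC}}=\delta e^{2\ell}.
$$

The last inequality holds because a shattered set has at most $d_{VC}$ elements. By Markov's inequality, in the strict form $\mathbb P(Y>x)<\mathbb EY/x$ for $Y>0$, with probability greater than $1-\delta$ we have

$$R_{\boldsymbol\alpha}(\widehat h)\le4\ell/t=\sigma\sqrt{8\ell}.$$

Together with (7), this proves (2), and hence (1) whenever $\Delta_i\le d_i$ for all $i$.

**Mixtures of heads.** For binary $h$, the loss $|h-r|$ is affine in $r\in[0,1]$. If $r=\int h(\mathbf v,\cdot)\,\pi(d\mathbf v)$, then $|h-r|=\int|h-h(\mathbf v,\cdot)|\,\pi(d\mathbf v)$, and so $\big|\mathbb E_T|h-r|-\mathbb E_i|h-r|\big|\le d_i/2$. Thus $\Delta_i\le d_i$ when $\tilde c_i$ and $\tilde c_T$ are mixtures of heads. □
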